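# Data-driven harmonic output regulation up to the actuator limit for a class of nonlinear systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cancellation of the mean and the first $\ell$ harmonics of a periodic regulation error when the control input is bounded. The plants are contractive single-input single-output nonlinear systems with bounded Jacobian that satisfy a nonresonance condition stated in terms of sign changes. They include cooperative tridiagonal chains at every period and triangular systems at short periods. We show that the least input amplitude compatible with regulation is attained by a unique two-level signal with at most $2\ell$ switchings per period. Above this threshold, a clipped bank of $\ell$ oscillators and an integrator generates exactly one regulating input. A regulator built from sufficiently rich noise-free samples achieves regulation from every initial state if and only if the actuator limit is at least the threshold. It tolerates small model errors when the inequality is strict. For stable multivariable linear plants, a linear regulator followed by a saturation drives the harmonics to the smallest value, in a weighted norm, that any admissible periodic input attains.

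*Keywords:* Data-driven control, nonlinear systems, output regulation, input constraints

## 1. Introduction

A nonlinear plant driven by a periodic signal produces infinitely many harmonics, and a finite bank of oscillators cannot reproduce them all. Harmonic regulation asks only that the error converge to a periodic signal whose first Fourier coefficients vanish [1,2,3]. Hu, De Persis, Simpson-Porco and Tesi [4] solved this problem from data by making the closed loop contractive. Later work treats almost periodic exosignals [5] and input-output data [6]. The enforcement of constraints is listed in [4] as an open direction.

Constraints raise a basic question: how large must the actuator be? For linear plants, saturated regulation is understood when the input that gives zero error stays inside the limits [7,8]. For stable nonlinear plants and constant references, projected integrators are available [9,10]. Neither theory answers the question, because harmonic regulation can remain possible after the zero-error input has become inadmissible. The steady-state input then has to saturate. For a nonlinear plant, finding such an input is an infinite-dimensional and in general nonconvex problem.

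This paper gives an exact answer for contractive single-input single-output plants with bounded Jacobian that satisfy Assumption 3 below. For linear plants, that assumption is the usual nonresonance condition. The contributions are the following.

- We characterize the least amplitude that permits regulation. For any larger limit, the problem reduces to $2\ell+1$ equations that determine a unique input. This holds for every monotone actuator characteristic that spans the range, including a relay driven with a carrier (Theorem 1).
- We give a data-based regulator that works globally whenever any admissible input does. With a plain saturation and a strict margin, it is robust to small model errors (Theorem 2).
- If zero error is possible within the limit and Assumption 3 holds for all $\ell$, the mean-square error tends to zero as $\ell$ grows (Corollary 1). The bound in [4] does not give this conclusion.
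- For stable multivariable linear plants and compact convex input sets, the gain comes from a semidefinite program and no equation is solved online. The harmonics are asymptotically optimal also when regulation is impossible (Theorem 3).

For linear plants, the first part of Theorem 1 is Markov's moment problem [11]. Clipped polynomials arise there by convex duality [12], and two-level patterns are used in selective harmonic elimination [13]. In the nonlinear case we replace convexity by Borsuk's theorem and zero counting, a combination familiar in approximation theory [14]. The zero counting rests on disconjugacy [15] and total positivity [16,17]. The nonlinear regulator has the structure of internal model control [18]. In the linear case, the gain is the classical one of [19], a threshold for a single oscillator goes back to [20], and one step adapts an argument for nonexpansive maps [21]. To our knowledge, the exact actuator limit for harmonic regulation of nonlinear plants has not been determined before.

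*Outline.* Section 2 describes the plants and the problem, and Section 3 the data. Section 4 contains the threshold theorem and the regulator. Section 5 treats linear systems. Two proofs are given in the appendices.

## 2. Systems of interest and the constrained regulation problem

We consider the plant
$$
\dot w=Sw,\qquad \dot x=AZ(x)+Bu+Pw,\qquad e=CZ(x)+Qw, \tag{1}
$$
with $x\in\mathbb R^n$. The matrix $S$ and the continuously differentiable library $Z$ are known, while $A,B,C,P,Q$ are not. The signals $x$ and $e$ are measured, and $w$ is not. We write $f=AZ$ and $h=CZ$. Until Section 5, $u$ and $e$ are scalar and the input must satisfy $|u(t)|\le\bar u$ for a given $\bar u>0$.

**Assumption 1.** Every solution of $\dot w=Sw$ is $D$-periodic, for a known $D>0$.

Throughout, "periodic" means $D$-periodic and $\omega=2\pi/D$. Periodic signals are measurable and bounded, and are identified when they agree almost everywhere. The norms of $L^2$, $L^1$ and $L^\infty$ on $(0,D)$ are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. For a signal $y$, we denote by $[y]_k$ the restriction of $y(kD+\cdot)$ to $[0,D)$.

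Let $\mathcal T_\ell$ be the space of real trigonometric polynomials of period $D$ and degree at most $\ell$, and let $\Pi$ be the orthogonal projection onto it. A nonzero element of $\mathcal T_\ell$ has at most $2\ell$ zeros per period.

We say that *harmonic regulation is achieved* if $x(t)-x_*(t)\to0$ for a periodic $x_*$ whose error $e_*=h(x_*)+Qw$ satisfies $\Pi e_*=0$.

A global result with bounded inputs needs some stability of the plant itself. Let $\mathcal J$ be the closed convex hull of the pairs $\big(\frac{\partial f}{\partial x}(x),\frac{\partial h}{\partial x}(x)\big)$, $x\in\mathbb R^n$.

**Assumption 2.** The set $\mathcal J$ is bounded. For some norm on $\mathbb R^n$ and some $\beta>0$, the matrix measure of $J$ is at most $-\beta$ for all $(J,c)\in\mathcal J$.

Under Assumption 2, for every periodic $(J,c):\mathbb R\to\mathcal J$ and every periodic $v$, the system
$$
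\dot\delta=J(t)\delta+Bv(t),\qquad y=c(t)\delta \tag{2}
$$
has a unique periodic solution. Its transition matrix decays at rate $\beta$, uniformly in $J(\cdot)$.

The signals that change sign at most $2\ell$ times per period form the cone
$$
\mathcal C_\ell=\{v \text{ periodic}:\ pv\ge0 \text{ a.e. for some nonzero } p\in\mathcal T_\ell\}.
$$

**Assumption 3.** For every periodic $(J,c):\mathbb R\to\mathcal J$ and every nonzero $v\in\mathcal C_\ell$, the periodic solution of (2) satisfies $\Pi y\ne0$.

To give sufficient conditions, we call the plant *triangular* if $B=(0,\dots,0,b)^\top$ with $b>0$ and every $(J,c)\in\mathcal J$ satisfies
$$
J_{ij}=0\ \ (j>i+1),\qquad J_{i,i+1}>0,\qquad c=(c_1,0,\dots,0),\quad c_1>0 .
$$
Let $\Lambda$ be the largest spectral norm of $J$ over $\mathcal J$.

**Lemma 1.** *Under Assumption 2, Assumption 3 holds in each of the following cases.*

*(a) The plant is linear and its transfer function from $u$ to $e$ is nonzero at $ik\omega$, $k=0,\dots,\ell$. For linear plants this is also necessary.*

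*(b) The plant is triangular, and either every $J$ is tridiagonal with nonnegative off-diagonal entries, or $(n+1)D\Lambda<\ln2$. Here $\ell$ is arbitrary.*

*(c) The plant consists of a system as in (b) whose output drives a Hurwitz linear system as in (a).*

*Proof.* See Appendix A. ∎

The tridiagonal case puts no upper limit on $D\Lambda$. Case (c) allows lightly damped modes and non-minimum-phase zeros in the linear block.

## 3. The dataset and a data-based model

By Assumption 1, $w(t)=\Gamma\mu(t)$. Here $\Gamma$ is unknown, and the known vector $\mu$ lists the constant and sinusoidal modes of $S$. Let $Z_0,U_0,X_1,E_0,\mathcal M$ be the matrices whose columns are the values of $Z(x),u,\dot x,e,\mu$ at finitely many instants of an experiment.

**Assumption 4.** The matrix $\operatorname{col}(Z_0,U_0,\mathcal M)$ has full row rank.

The next statement is the disturbance-filtering identity of [4], applied to the open loop.

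**Lemma 2.** *Under Assumptions 1 and 4 there is a matrix $\mathcal G$ with $\operatorname{col}(Z_0,U_0)\mathcal G=I$ and $\mathcal M\mathcal G=0$. For any such matrix, $[A\ \ B]=X_1\mathcal G$ and $[C\ \ 0]=E_0\mathcal G$.*

*Proof.* Existence follows from the rank condition. Multiply $X_1=AZ_0+BU_0+P\Gamma\mathcal M$ and $E_0=CZ_0+Q\Gamma\mathcal M$ by $\mathcal G$. ∎

Assumption 4 is the rank condition that identifies $f$, $B$ and $h$. The matrices $P$ and $Q$ remain unknown, as does the exosignal acting during operation.

## 4. Data-based design of a saturated harmonic regulator

We first study steady states. Fix periodic signals $d$ and $r$. For a periodic $u$, the period map of $\dot x=f(x)+Bu+d$ is a contraction. The equation therefore has a unique periodic solution $x_u$, which attracts all the others. Define
$$
H(u)=\Pi\big(h(x_u)+r\big)\in\mathcal T_\ell .
$$
The periodic inputs that achieve harmonic regulation are the zeros of $H$.

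**Lemma 3.** *Let Assumption 2 hold.*

*(i) $H$ is Lipschitz in $(u,d,r)$ for the $L^1$ norm, and sequentially weak\* continuous in $u$.*

*Let Assumption 3 hold as well.*

*(ii) If $u-u'\in\mathcal C_\ell$ and $H(u)=H(u')$, then $u=u'$.*

*(iii) For every weak\* compact set $\mathcal V\subset\mathcal C_\ell\setminus\{0\}$ there is $\kappa>0$, independent of $d$ and $r$, such that $\|H(u+av)-H(u)\|\ge\kappa a$ for all periodic $u$, all $v\in\mathcal V$ and all $a\ge0$.*

*Proof.* Let $(J(t),c(t))\in\mathcal J$ be the average of the Jacobians over the segment from $x_{u'}(t)$ to $x_u(t)$. Then $\delta=x_u-x_{u'}$ solves (2) with $v=u-u'$, and $H(u)-H(u')=\Pi y$. This gives (ii). With $d-d'$ added as a forcing term, it also gives the Lipschitz bound.

If $u_k\to u$ weak\*, the functions $x_{u_k}$ are uniformly bounded and uniformly Lipschitz. Every uniform limit point is a periodic solution of the limiting integral equation, and so equals $x_u$. This proves (i).

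For (iii), suppose that $\Pi y_k\to0$ for some $(J_k,c_k)$ and $v_k\in\mathcal V$. The set $\mathcal J$ is compact and convex. Along a subsequence, therefore, $(J_k,c_k,v_k)$ converges weak\* to some $(J,c,v)$ with $(J,c)$ valued in $\mathcal J$ and $v\in\mathcal V$, and $\delta_k$ converges uniformly. The limit is a periodic solution of (2) with $\Pi y=0$, which contradicts Assumption 3. Linearity of (2) gives the factor $a$. ∎

A bank of $\ell$ oscillators and an integrator generates the signals $p\in\mathcal T_\ell$. We pass them through a static element that enforces the constraint.

**Definition 1.** A *modulator* is a map $p\mapsto m_p=\sigma(g+p)$. Here $\sigma:\mathbb R\to[-\bar u,\bar u]$ is nondecreasing with limits $\pm\bar u$ at $\pm\infty$, and $g(t)=g_0\cos((\ell+1)\omega t)$. We require $g_0\ne0$ if $\sigma$ is discontinuous.

The *clipping modulator* has $g_0=0$ and $\sigma=\operatorname{sat}$, the projection onto $[-\bar u,\bar u]$. The *relay modulator* has $\sigma=\bar u\operatorname{sign}$ and switches at most $2\ell+2$ times per period.

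**Theorem 1.** *Let Assumptions 2 and 3 hold, and fix a modulator.*

*(i) For all periodic $d,r$, the equation $H(u)=0$ has exactly one solution of the form*
$$
u^\star=\rho\operatorname{sign}p,\qquad \rho\ge0,\quad p\in\mathcal T_\ell\setminus\{0\}.
$$
*Every other periodic solution satisfies $\|u\|_\infty>\rho$.*

*(ii) If $\rho<\bar u$, exactly one input of the form $m_p$, $p\in\mathcal T_\ell$, solves $H(u)=0$.*

*(iii) Let $V(d,r)$ be the input in (ii) if $\rho<\bar u$, and $u^\star$ otherwise. Then $\rho$ and $V\in L^1$ depend continuously on $(d,r)\in L^\infty$. For the clipping modulator, $V$ is locally Lipschitz into $L^\infty$ on the set where $\rho<\bar u$.*

*Proof.* We use the Brouwer degree and Borsuk's theorem: a continuous odd map of a centered ball of $\mathbb R^N$ into $\mathbb R^N$, with no zero on the boundary, has odd degree [22].

(i) Put $u_p=\|p\|\operatorname{sign}p$ and $F(p)=H(u_p)$. By dominated convergence, $p\mapsto u_p$ is continuous from $\mathcal T_\ell$ to $L^1$. Consider
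$$
F_s(p)=H(u_p)-H(-su_p),\qquad s\in[0,1].
$$
For $p\ne0$, the difference $(1+s)u_p$ of the two arguments is a nonzero element of $\mathcal C_\ell$. Hence $F_s(p)\ne0$ by Lemma 3(ii). Since $F_1$ is odd, $F_0=F-H(0)$ has odd degree on every centered ball.

Apply Lemma 3(iii) to $\mathcal V=\{\operatorname{sign}p:\|p\|=1\}$. It gives $\|F_0(p)\|\ge\kappa\|p\|$. Thus $F$ has odd degree on every centered ball of radius greater than $\|H(0)\|/\kappa$. It has a zero $p^\star$, and
$$
\rho:=\|p^\star\|\le\|H(0)\|/\kappa. \tag{3}
$$

Set $u^\star=u_{p^\star}$, and let $H(u)=0$ with $\|u\|_\infty\le\rho$. If $\rho=0$, then $u=u^\star=0$. Otherwise $p^\star(u^\star-u)\ge0$, so $u=u^\star$ by Lemma 3(ii). This argument applies to any solution of the stated form. Given two of them, we apply it to the one of larger amplitude and conclude that they coincide.

(ii) The map $p\mapsto m_p$ is continuous into $L^1$. This is clear for continuous $\sigma$. Otherwise $g+p$ is a nonconstant trigonometric polynomial, so it meets the countably many discontinuities of $\sigma$ on a null set. Dominated convergence also gives
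$$
\|p_k\|\to\infty,\quad p_k/\|p_k\|\to\bar p\quad\Longrightarrow\quad m_{p_k}\to\bar u\operatorname{sign}\bar p\ \text{ in }L^1. \tag{4}
$$
By (i), every zero of $F$ has norm $\rho<\bar u$. Hence $F$ has odd degree on the ball of radius $\bar u$. By (4) and compactness, $H(m_{\lambda p})\to F(p)$ as $\lambda\to\infty$, uniformly on the boundary of that ball. For large $\lambda$, the map $p\mapsto H(m_{\lambda p})$ therefore has odd degree and a zero.

Monotonicity of $\sigma$ gives $(p-p')(m_p-m_{p'})\ge0$. Uniqueness of the input follows from Lemma 3(ii).

(iii) The input $V$ belongs to the family
$$
\mathcal F=\{m_p:p\in\mathcal T_\ell\}\cup\{a\operatorname{sign}p:\ a\ge\bar u,\ p\in\mathcal T_\ell\setminus\{0\}\}.
$$
The difference of any two members lies in $\mathcal C_\ell$, so $V$ is the only zero of $H$ in $\mathcal F$. By (4), the members of $\mathcal F$ with amplitude at most a given constant form a compact subset of $L^1$.

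Let $(d_k,r_k)\to(d,r)$. By (3), the inputs $V(d_k,r_k)$ stay in such a compact set. Each limit point is a zero of $H$ in $\mathcal F$, and hence equals $V(d,r)$. The same reasoning shows that $u^\star$ is continuous, and so is $\rho=\|u^\star\|_1/D$.

Now take the clipping modulator and a point $(d_0,r_0)$ with $\rho<\bar u$. Write $V(d_0,r_0)=\operatorname{sat}p_0$. There is a nondegenerate compact interval $I$ on which $|p_0|<\bar u$. Otherwise $V(d_0,r_0)=\bar u\operatorname{sign}p_0$, and (i) would give $\rho=\bar u$.

For $(d,r)$ nearby, $V(d,r)=\operatorname{sat}p$, and $p\to p_0$ as $(d,r)\to(d_0,r_0)$. Indeed, (4) excludes $\|p\|\to\infty$, and every finite limit point agrees with $p_0$ on $I$, hence everywhere.

For $p,p'$ close to $p_0$ we have $\operatorname{sat}p-\operatorname{sat}p'=\alpha\,(p-p')$, where $0\le\alpha(t)\le1$ and $\alpha=1$ on $I$. The products of such functions $\alpha$ with unit vectors of $\mathcal T_\ell$ form a weak\* compact subset of $\mathcal C_\ell\setminus\{0\}$. Lemma 3(iii) gives
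$$
\kappa'\|p-p'\|\le\|H(\operatorname{sat}p)-H(\operatorname{sat}p')\|.
$$
Let $p$ and $p'$ correspond to $(d,r)$ and $(d',r')$, and evaluate $H$ at $(d,r)$. By Lemma 3(i), the right-hand side is at most a constant times $\|(d,r)-(d',r')\|_\infty$. All norms on $\mathcal T_\ell$ are equivalent, so the Lipschitz bound follows. ∎

We can now define the regulator. Let $\Pi_S$ be the componentwise orthogonal projection onto the span of the modes $\mu$. On the interval $[kD,(k+1)D)$ apply
$$
u=\operatorname{sat}V(\hat d_k,\hat r_k),\qquad \dot{\hat x}=f(\hat x)+Bu+\hat d_k, \tag{5}
$$
and at its end set
$$
\hat d_{k+1}=\Pi_S[\dot x-f(x)-Bu]_k,\qquad \hat r_{k+1}=\Pi[e-h(\hat x)]_k . \tag{6}
$$
The regulator is finite-dimensional, since $\hat d_k$ and $\hat r_k$ lie in the ranges of $\Pi_S$ and $\Pi$. Integration by parts removes $\dot x$ from (6). By Lemma 2, the functions $f$, $h$, $V$ and the matrix $B$ are determined by the data.

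We write $\rho(w)$ for the threshold of Theorem 1 with $d=Pw$ and $r=Qw$.

**Theorem 2.** *Let Assumptions 1–4 hold.*

*(i) If some input with $|u|\le\bar u$ achieves harmonic regulation from some initial state, then $\rho(w)\le\bar u$.*

*(ii) For every modulator, every exosignal and all initial conditions, the closed loop (1), (5), (6) has bounded solutions, satisfies $|u|\le\bar u$, and $x$ converges to a periodic function. Harmonic regulation is achieved if $\rho(w)\le\bar u$. If $\rho(w)>\bar u$, then $[u]_k\to(\bar u/\rho(w))u^\star$ in $L^1$.*

*(iii) Take the clipping modulator and a compact set of values $w(0)$ on which $\rho(w)<\bar u$. There is $\varepsilon>0$ with the following property. Add terms $\varphi(t,x,u)$ to $\dot x$ and $\psi(t,x)$ to $e$ in (1) that are continuous, periodic in $t$, $\varepsilon$-Lipschitz in the other arguments, and bounded by $\varepsilon$ when those arguments vanish. Then the same regulator achieves harmonic regulation of the perturbed error, with exponential convergence, for these exosignals and all initial conditions.*

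*Proof.* (i) A subsequence of $[u]_k$ converges weak\* to some $u_\infty$ with $|u_\infty|\le\bar u$. Since $[x]_k\to x_*$ uniformly, the integral equation gives $x_*=x_{u_\infty}$. Hence $H(u_\infty)=0$, and Theorem 1(i) applies.

(ii) For $k\ge1$ we have $\hat d_k=Pw$. Then $x$ and $\hat x$ obey the same contractive equation, so $x-\hat x\to0$ and $\hat r_k\to\Pi Qw$. The map $H$ depends on $r$ only through $\Pi r$. Theorem 1(iii) therefore gives
$$
[u]_k\to u_\infty:=\operatorname{sat}V(Pw,Qw)\quad\text{in }L^1 .
$$
The difference $x-x_{u_\infty}$ solves a uniformly exponentially stable linear equation forced by $B(u-u_\infty)$, so it tends to zero. All states are thus bounded.

If $\rho(w)\le\bar u$, then $u_\infty=V(Pw,Qw)$ and $H(u_\infty)=0$. Otherwise $u_\infty=\operatorname{sat}u^\star=(\bar u/\rho(w))u^\star$.

(iii) See Appendix B. ∎

The constraint also supplies a bound on the steady state that is uniform in $\ell$. Write $\rho_\ell$ for $\rho(w)$ at order $\ell$. Let $\rho_\infty$ be the least amplitude of a periodic input whose steady-state error is identically zero, with $\rho_\infty=\infty$ if there is none.

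**Corollary 1.** *Let Assumptions 1–4 hold, with Assumption 3 valid for every $\ell$. Then $\rho_\ell$ is nondecreasing and tends to $\rho_\infty$. The regulators (5), (6) achieve harmonic regulation for all $\ell$ if and only if $\rho_\infty\le\bar u$. In that case*
$$
\frac1D\int_0^De_*(t)^2\,dt\le\frac{\bar e^{\,2}}{\omega^2(\ell+1)^2},
$$
*where $\bar e$ does not depend on $\ell$.*

*Proof.* By minimality, $\rho_\ell\le\rho_{\ell+1}\le\rho_\infty$. If the $\rho_\ell$ are bounded, take a weak\* limit point of the inputs $u^\star$. By Lemma 3(i), every Fourier coefficient of its error vanishes. Hence $\rho_\infty\le\lim\rho_\ell$, and the equivalence follows from Theorem 2.

By Assumption 2, $x_*$ and $\dot x_*$ are bounded in terms of the plant, $w$ and $\bar u$ only. So $|\dot e_*|\le\bar e$ for all $\ell$. Since $\Pi e_*=0$, Parseval's identity gives $\|e_*\|\le\|\dot e_*\|/(\omega(\ell+1))$. ∎

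Two comments on these results are in order.

(i) The limit input in the infeasible case has an optimality property. It is the only admissible periodic input at the least uniform distance, $\rho-\bar u$, from the zeros of $H$. Indeed, a zero within that distance of an admissible input has amplitude at most $\rho$. It is therefore $u^\star$, and the admissible input is $(\bar u/\rho)u^\star$.

(ii) The property in Lemma 3(ii) is necessary for Theorem 1(i) to hold for all periodic $d,r$. Suppose that $u\ne u'$, $p(u-u')\ge0$ with $p\ne0$, and $H(u)=H(u')$. Put $\tilde u=\|u-u'\|_\infty\operatorname{sign}p$, and replace $(d,r)$ by $(d+B(u-\tilde u),\,r-H(u))$. Then $\tilde u$ and $\tilde u-(u-u')$ are both zeros, and the second has no larger amplitude than the first.

**Example 1.** Consider
$$
\ddot y+a\dot y+\phi(y)=u+d,\qquad e=y+r,
$$
where $a>0$, $\phi$ is continuously differentiable and $0<k_0\le\phi'\le a^2/4$. In the coordinates $x_1=y$, $x_2=\dot y+ay/2$, the Jacobian is
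$$
\begin{bmatrix}-a/2&1\\ a^2/4-\phi'(x_1)&-a/2\end{bmatrix}.
$$
Its measure in the norm $\max(\theta|x_1|,|x_2|)$ is uniformly negative when $a/2-2k_0/a<\theta<a/2$. Lemma 1(b) applies for all $D$ and $\ell$, however large the ratio between the largest and the smallest stiffness.

### 4.1. Triangular plants without Assumption 3

When the plant oscillates within one period, the conclusion of Theorem 1 can fail.

**Example 2.** Let $D=2\pi$, $\ell=0$, $\bar u=1$, and
$$
\ddot y+\tfrac1{10}\dot y+y=u,\qquad e=y+\tfrac12\sqrt{1+y^2}-2 .
$$
This plant is triangular and satisfies Assumption 2. The clipped elements of $\mathcal T_0$ are the constants in $[-1,1]$, and each gives $e_*\le\sqrt2/2-1<0$. The input $u=a\cos t$ gives $y_*=10a\sin t$. The mean error is $-3/2$ at $a=0$ and exceeds $10/\pi-2>0$ at $a=1$. Regulation is therefore possible strictly within the limit, but not with the clipping modulator.

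A finite number of additional switchings always compensates for this effect. The following result is in the spirit of the bang-bang theorem of [23].

**Proposition 1.** *Let the plant be triangular and satisfy Assumption 2, and let $\nu$ be an integer with $D\Lambda<\nu\ln2$. If $H$ has a zero with $|u|\le\bar u$, then it has one that takes only the values $\pm\bar u$ and switches at most $2\ell+2+n\nu$ times per period.*

*Proof.* Among the admissible zeros of $H$, maximize the coefficient of $\cos((\ell+1)\omega t)$ in the error. A maximizer $u$ exists by Lemma 3(i), applied at order $\ell+1$. Let $(J,c)$ be the Jacobians along $x_u$.

The multiplier rule for finitely many equality constraints on a convex set gives a nonzero $p\in\mathcal T_{\ell+1}$ with $\int_0^Dp\,y\,dt\le0$ in (2) for every $v=u'-u$, $|u'|\le\bar u$. Let $\lambda$ be the periodic solution of $-\dot\lambda=J^\top\lambda+c^\top p$. Then $\int_0^Dp\,y\,dt=\int_0^DB^\top\lambda\,v\,dt$. Hence $u=\bar u\operatorname{sign}(B^\top\lambda)$ wherever $B^\top\lambda\ne0$.

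Split $[0,D)$ into $\nu$ equal intervals. On each of them, Appendix A provides the factor $L$ that brings (2) to the form (11). The vector $\pi=L^\top\lambda$ satisfies
$$
-\dot\pi_1=\alpha_1\pi_1+c_1p,\qquad -\dot\pi_i=\alpha_i\pi_i+\gamma_{i-1}\pi_{i-1}\ \ (i\ge2),
$$
and $B^\top\lambda=b\pi_n$. By Rolle's theorem with integrating factors, $\pi_n$ has at most $n$ more zeros than $p$ on that interval. Summing over the intervals gives the bound. ∎

We make no claim of uniqueness, continuity or robustness in this generality.

## 5. The case of linear systems

For linear plants the implicit map $V$ can be avoided, and several inputs and errors are allowed. Let $Z(x)=x$, $e\in\mathbb R^{n_e}$ and $u\in\mathcal U$, where $\mathcal U\subset\mathbb R^m$ is compact, convex and has $0$ in its interior.

We use the internal model $\dot\eta=\Phi\eta+Ge$ of [1,4]. It has one integrator and oscillators at $\omega,\dots,\ell\omega$ for each component of $e$. Thus $\Phi$ is skew-symmetric and $e^{\Phi D}=I$. The map
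$$
\mathcal Ey=\frac1D\int_0^De^{-\Phi t}Gy(t)\,dt
$$
depends only on $\Pi y$ and is a bijection from $\mathcal T_\ell^{n_e}$ to $\mathbb R^{n_e(2\ell+1)}$.

Put $z=(x,\eta)$ and
$$
\mathcal A=\begin{bmatrix}A&0\\ GC&\Phi\end{bmatrix},\qquad\mathcal B=\begin{bmatrix}B\\0\end{bmatrix}.
$$
By Lemma 2, both matrices are given by the data. We solve
$$
\Omega\succ0,\qquad\mathcal A^\top\Omega+\Omega\mathcal A\preceq0 \tag{7}
$$
and apply
$$
u=\operatorname{proj}_{\mathcal U}(-\mathcal B^\top\Omega z), \tag{8}
$$
where $\operatorname{proj}_{\mathcal U}$ is the Euclidean projection. For a box it is the componentwise saturation.

Let $\mathcal R(w)$ be the set of vectors $\mathcal Ee_*$ produced in steady state by periodic inputs with values in $\mathcal U$. It is compact and convex. Let $\xi^\circ$ be its unique element of least norm $|\xi|_{\Omega_\eta}=(\xi^\top\Omega_\eta\xi)^{1/2}$, where $\Omega_\eta$ is the $\eta$-block of $\Omega$.

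**Theorem 3.** *Let $A$ be Hurwitz and let Assumptions 1 and 4 hold. Then (7) is feasible. For every solution $\Omega$, every exosignal and all initial conditions, the feedback (8) has the following properties.*

*(i) $\mathcal E[e]_k\to\xi^\circ$. In particular, $\Pi[e]_k\to0$ if and only if some admissible periodic input achieves harmonic regulation.*

*Suppose in addition that $C(ik\omega I-A)^{-1}B$ has full row rank for $k=0,\dots,\ell$.*

*(ii) If a periodic input with values in $\lambda\mathcal U$, $0\le\lambda<1$, achieves harmonic regulation, then $z$ converges to a periodic solution and harmonic regulation is achieved.*

*(iii) If $m=n_e$, the frequencies of $S$ are at most $\ell\omega$, and the zero-error input in $\mathcal T_\ell^m$ takes values in $\mathcal U$, then $e(t)\to0$.*

*Proof.* Let $\Sigma$ solve $\Sigma A-\Phi\Sigma=GC$, and put $\zeta=\eta-\Sigma x$. Then
$$
\dot\zeta=\Phi\zeta+\tilde Bu+\tilde Pw,\qquad \tilde B=-\Sigma B,\quad\tilde P=GQ-\Sigma P .
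$$
In the coordinates $(x,\zeta)$ we have $\mathcal A=\operatorname{diag}(A,\Phi)$, so (7) is feasible.

Every solution of (7) is block diagonal in these coordinates. Indeed, $|e^{\Phi t}\zeta|_{\Omega_\eta}$ is nonincreasing and periodic, hence constant. The $\zeta$-block of $\mathcal A^\top\Omega+\Omega\mathcal A$ is thus zero, and so is its off-diagonal block $A^\top\Omega_{12}+\Omega_{12}\Phi$. This Sylvester equation forces $\Omega_{12}=0$.

For a periodic input, $x_*$ is periodic, so $\eta$ and $\zeta$ have the same increment over a period. Therefore
$$
\mathcal Ee_*=\mathcal H(u):=\frac1D\int_0^De^{-\Phi t}(\tilde Bu+\tilde Pw)\,dt .
$$
In closed loop it follows that
$$
\xi_k:=\frac{\zeta((k+1)D)-\zeta(kD)}{D}=\mathcal H([u]_k)\in\mathcal R(w).
$$

Put $y=\mathcal B^\top\Omega z$. Any two trajectories of the augmented plant with the same $w$ satisfy
$$
\tfrac12\tfrac{d}{dt}|z-z'|_\Omega^2\le(y-y')^\top(u-u'). \tag{9}
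$$
If both obey (8), the right-hand side is at most $-|u-u'|^2$. Taking $z'=z(\cdot+D)$ gives $\sum_k\|[u]_{k+1}-[u]_k\|^2<\infty$. Hence
$$
x(t+D)-x(t)\to0,\qquad \xi_{k+1}-\xi_k\to0,\qquad\mathcal E[e]_k-\xi_k\to0 .
$$
The projection also satisfies, for a constant $c_0$,
$$
y^\top(u-v)\le u^\top(v-u)\le c_0\qquad\text{for all }v\in\mathcal U. \tag{10}
$$

(i) Let $u^\circ$ be an admissible periodic input with $\mathcal H(u^\circ)=\xi^\circ$, and put $s(t)=\tilde B^\top\Omega_\eta e^{\Phi t}\xi^\circ$. Minimality of $\xi^\circ$ gives $\int_0^Ds^\top(u-u^\circ)\,dt\ge0$ for all admissible $u$. Hence $s(t)^\top(v-u^\circ(t))\ge0$ for all $v\in\mathcal U$ and almost all $t$.

Let $z^\circ$ be a trajectory with input $u^\circ$ and periodic $x^\circ$. Then $\zeta^\circ(t)-te^{\Phi t}\xi^\circ$ is bounded, so $y^\circ(t)=ts(t)+O(1)$. By (10) and the sign of $s^\top(u-u^\circ)$, the right-hand side of (9) with $z'=z^\circ$ is bounded above. Thus $|z-z^\circ|=O(\sqrt t)$, and
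$$
\frac{|z(jD)-z(0)|_\Omega}{jD}\to|\xi^\circ|_{\Omega_\eta}\qquad\text{as }j\to\infty .
$$
The closed loop is nonexpansive, so for all $j$ and $k$,
$$
D\,|\xi_k+\dots+\xi_{k+j-1}|_{\Omega_\eta}\le|z(jD)-z(0)|_\Omega .
$$
Let $k\to\infty$, using $\xi_{k+1}-\xi_k\to0$, and then let $j\to\infty$. We obtain $\limsup|\xi_k|_{\Omega_\eta}\le|\xi^\circ|_{\Omega_\eta}$. Since $\xi_k\in\mathcal R(w)$ and the minimizer is unique, $\xi_k\to\xi^\circ$.

(ii) Now $\xi^\circ=0$ and $z^\circ$ is periodic. We can choose $u^\circ$ so that a ball of fixed radius $a>0$ around $u^\circ(t)$ lies in $\mathcal U$. Use (10) with $v=u^\circ-ay/|y|$, or $v=u^\circ$ if $y=0$. Then (9) becomes
$$
\tfrac12\tfrac d{dt}|z-z^\circ|_\Omega^2\le c_1-a|y| .
$$
The rank condition makes the linear part of $\mathcal H$ surjective. Hence the map $\zeta\mapsto\tilde B^\top\Omega_\eta e^{\Phi(\cdot)}\zeta$ is injective.

Since $x$, $u$ and $w$ are bounded, $[y]_k(t)=\tilde B^\top\Omega_\eta e^{\Phi t}\zeta(kD)+O(1)$. The increment of $|z-z^\circ|_\Omega^2$ over the $k$th period is therefore at most $c_2-c_3|\zeta(kD)|$, with $c_3>0$. It follows that $z$ is bounded.

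By (i), $z((k+1)D)-z(kD)\to0$. Any limit point of $z(kD)$ is thus a fixed point of the period map. The distance to it is nonincreasing, so $z$ converges to the corresponding periodic solution. Along that solution $\eta$ is periodic, which means $\Pi e_*=0$.

(iii) Let $u^\circ\in\mathcal T_\ell^m$ be the zero-error input and $x^\circ\in\mathcal T_\ell^n$ its steady state. For every $\eta_0$, the pair $z^\circ=(x^\circ,e^{\Phi t}\eta_0)$ is a trajectory. The injective map in (ii) is now onto $\mathcal T_\ell^m$, by dimension. We can thus choose $\eta_0$ so that $y^\circ=-u^\circ$. Then $z^\circ$ obeys (8). By (9), $u-u^\circ$ is square integrable, so $x-x^\circ\to0$ and $e\to0$. ∎

The internal model in (8) is neither projected nor reset. When $\xi^\circ\ne0$ its state grows linearly, while the plant state stays bounded and the harmonics approach their optimum.

**Example 3.** Take a stable nonresonant single-input single-output linear plant whose zero-error input is $q\in\mathcal T_\ell$. Harmonic regulation means $\Pi u=q$. If $q=\Pi\operatorname{sign}p$ with $p\in\mathcal T_\ell\setminus\{0\}$, Theorem 1 gives $\rho=1$. The regulator (8) then achieves harmonic regulation with bounded states for every $\bar u>1$.

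A design whose steady-state input is an unclipped element of $\mathcal T_\ell$ needs $\bar u\ge\|q\|_\infty$. For $\ell=1$ and $p=\cos\omega t$, this is $4/\pi$. When $p$ is the Dirichlet kernel, $q(0)$ is the Lebesgue constant, which grows like $(4/\pi^2)\ln\ell$. Keeping the output of these oscillators inside the limits can therefore cost an unbounded factor in actuator size.

## 6. Conclusions and future work

For contractive single-input single-output plants with bounded Jacobian and the sign-change nonresonance property, we determined the actuator size at which harmonic regulation becomes possible. We also gave a data-based regulator that works down to that size. For stable linear plants, a linear regulator followed by a saturation attains the best possible harmonics with any number of inputs.

The nonlinear regulator evaluates an implicitly defined map once per period, and its robustness margin may shrink as the threshold is approached. An explicit update law with the same range would be valuable. Multivariable nonlinear plants remain open, as does a robust design for the oscillatory plants of Section 4.1.

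## Appendix A. Proof of Lemma 1

Let $v\in\mathcal C_\ell$ be nonzero, and let $p\in\mathcal T_\ell\setminus\{0\}$ satisfy $pv\ge0$.

(a) We have $\int_0^Dpv\,dt>0$, so $\Pi v\ne0$. Each Fourier coefficient of $y$ is that of $v$ times the transfer function at the same frequency. Hence $\Pi y\ne0$. Necessity follows from $\mathcal T_\ell\subset\mathcal C_\ell$.

(b) We reduce (2) to a chain of scalar equations and then count sign changes.

*Reduction.* Let $\Psi(t)$ be the transition matrix of $J(\cdot)$ from the left end of an interval of length $T$. If $T\Lambda<\ln2$, then $|\Psi-I|\le e^{T\Lambda}-1<1$ on that interval, so the leading principal minors of $\Psi$ do not vanish.

In the tridiagonal case the same conclusion holds for every $T$. The matrix of $j\times j$ minors of $\Psi$ solves a linear equation whose coefficient is the $j$th additive compound of $J$. This compound has nonnegative off-diagonal entries [16,17]. The solution starts at the identity, so its diagonal entries stay positive.

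In both cases $\Psi=LU$, with $L$ unit lower triangular, $U$ invertible upper triangular, and both absolutely continuous. Put $z=L^{-1}\delta$. Since $L^{-1}B=B$,
$$
\dot z=(L^{-1}JL-L^{-1}\dot L)z+Bv=\dot UU^{-1}z+Bv .
$$
The first expression for the coefficient matrix has the superdiagonal of $J$ and zeros above it. The second is upper triangular. Hence $z_1=\delta_1$ and
$$
\dot z_i=\alpha_i(t)z_i+\gamma_i(t)z_{i+1},\qquad\gamma_i>0,\quad i=1,\dots,n,\quad z_{n+1}=v. \tag{11}
$$
Under either hypothesis of (b), this holds on $[0,(n+1)D]$.

*Counting.* Suppose that $\Pi y=0$, where $y=c_1\delta_1$. The function $\delta_1$ is not identically zero, since (11) would then give $v=0$.

We claim that $\delta_1$ alternates strictly in sign at some $2\ell+2$ points of $[0,D)$. This is the Sturm–Hurwitz argument. If the claim fails, at most $2\ell$ points $\tau_j$ split $[0,D)$ into intervals on which $\delta_1$ is alternately nonnegative and nonpositive. Add the point $0$ if their number is odd. Then
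$$
\tilde p(t)=\pm\prod_j\sin\frac{\omega(t-\tau_j)}2
$$
belongs to $\mathcal T_\ell$, and $\tilde p\,\delta_1\ge0$ for one choice of sign. This gives $\int_0^D\tilde p\,y\,dt>0$, which contradicts $\Pi y=0$.

By periodicity, $z_1$ alternates at $(n+1)(2\ell+2)$ points of $[0,(n+1)D)$. By (11),
$$
\frac d{dt}\Big(e^{-\int\alpha_i}z_i\Big)=e^{-\int\alpha_i}\gamma_iz_{i+1}.
$$
Between consecutive alternation points of $z_i$, the function $z_{i+1}$ therefore takes, on a set of positive measure, the sign that $z_i$ has at the later point. Each step along the chain loses at most one alternation point.

At the last step we choose the points where $pv>0$. Then $p$ has at least $(n+1)(2\ell+2)-n-1$ zeros in $[0,(n+1)D)$. But it has at most $2\ell(n+1)$ zeros there, a contradiction.

(c) System (2) is the series connection of the corresponding system for the first block with the linear block. By (b), the output of the first has a nonzero projection onto $\mathcal T_\ell$. The linear block multiplies each of these harmonics by a nonzero number. ∎

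## Appendix B. Proof of Theorem 2(iii)

Write $\theta_k=(\hat d_k,\hat r_k)$ and $\theta_w=(Pw,\Pi Qw)$. The points $\theta_w$ form a compact subset of the set $\{\rho<\bar u\}$ in a finite-dimensional space. By Theorem 1(iii), they have a compact neighborhood $\mathcal N$ on which $\rho<\bar u$ and $V$ is Lipschitz into $L^\infty$. Below, $K$ denotes constants that are independent of the initial conditions and of small $\varepsilon$.

*Entering $\mathcal N$.* The input is bounded and $|\varphi|\le K\varepsilon(1+|x|)$. By Assumption 2, for small $\varepsilon$ the state $x$ eventually stays in a fixed ball. There $|\varphi|+|\psi|\le K\varepsilon$.

By (6), $\hat d_{k+1}=Pw+\Pi_S[\varphi]_k$. Contractivity then gives $|x-\hat x|\le K\varepsilon$ eventually, and hence $|\theta_k-\theta_w|\le K\varepsilon$. For small $\varepsilon$ there is thus an index $k_0$ from which these bounds hold, $\theta_k\in\mathcal N$, and $[u]_k=V(\theta_k)$.

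*Convergence.* For a signal $y$, put $\Delta y(t)=y(t+D)-y(t)$. On the $k$th period, let $a(t)=|\theta_{k+1}-\theta_k|$ and $\hat d=\hat d_k$. For $t\ge k_0D$ we have $|\Delta u|+|\Delta\hat d|\le Ka$ and
$$
\tfrac d{dt}\Delta x=J\Delta x+B\Delta u+\Delta\varphi,\qquad
\tfrac d{dt}\Delta\hat x=\hat J\Delta\hat x+B\Delta u+\Delta\hat d .
$$
Here $(J,c)$ and $(\hat J,\hat c)$ are the averages of the Jacobians over the segments from $x(t)$ to $x(t+D)$ and from $\hat x(t)$ to $\hat x(t+D)$.

These segments lie in a fixed compact set and are within $K\varepsilon$ of each other. Hence $|J-\hat J|+|c-\hat c|\le\gamma$, for a number $\gamma\ge\varepsilon$ that tends to zero with $\varepsilon$. Also $|\Delta\varphi|+|\Delta\psi|\le K\varepsilon(|\Delta x|+|\Delta u|)$.

The difference $\chi=\Delta x-\Delta\hat x$ and the updates (6) satisfy
$$
\dot\chi=J\chi+(J-\hat J)\Delta\hat x+\Delta\varphi-\Delta\hat d,
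$$
$$
\hat d_{k+2}-\hat d_{k+1}=\Pi_S[\Delta\varphi]_k,\qquad
\hat r_{k+2}-\hat r_{k+1}=\Pi[c\chi+(c-\hat c)\Delta\hat x+\Delta\psi]_k .
$$

Let $\|y\|_T=\sup_{k_0D\le t<T}e^{\beta t/2}|y(t)|$, and let $K_0$ denote constants that may depend on the solution but not on $T$. For small $\varepsilon$, variation of constants and the two update identities give, in turn,
$$
\begin{aligned}
\|\Delta x\|_T+\|\Delta\hat x\|_T&\le K_0+K\|a\|_T,\\
\|\Delta\varphi\|_T+\|\Delta\psi\|_T+\|\Delta\hat d\|_T&\le K_0+K\varepsilon\|a\|_T,\\
\|\chi\|_T&\le K_0+K\gamma\|a\|_T,\\
\|a\|_T&\le K_0+K\gamma\|a\|_T .
\end{aligned}
$$
Choose $\varepsilon$ so that $K\gamma\le1/2$ in the last line. Then $\|a\|_T$ is bounded uniformly in $T$. Hence $\theta_k$ converges exponentially to some $(\hat d_*,\hat r_*)\in\mathcal N$, and $x,\hat x,e$ converge exponentially to periodic functions $x_*,\hat x_*,e_*$.

*Exactness.* The function $\hat x_*$ is the periodic response of the unperturbed model to $V(\hat d_*,\hat r_*)$ and $\hat d_*$. By the definition of $V$,
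$$
\Pi h(\hat x_*)+\hat r_*=0 .
$$
Passing to the limit in (6) gives $\hat r_*=\Pi e_*-\Pi h(\hat x_*)$. Together these yield $\Pi e_*=0$. ∎
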